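# How Many Stages Does Multi-Stage Voting Need? An Iterated-Logarithm Law for Solid Coalitions

Claude

*Autonomous unpublished manuscript*

**Abstract.** Gong et al. studied which axioms survive when score-based multi-winner rules are applied in several stages. Stages can also create an axiom, and we ask how many are needed to do so when the shortlist sizes are fixed in advance. Our axiom gives one of $k$ seats to any set of candidates that more than a $1/(k+1)$ fraction of the voters rank on top. For $k=1$ it is the mutual majority criterion. With $m$ candidates and $k=1$, additive positional stages need exactly $\lceil\log_2 m\rceil$ rounds. A Chamberlin–Courant rule with logarithmic scores needs at most $\ln^* m+1$, and no sequence of committee scoring rules succeeds with fewer than $\ln^* m-1$. For $m\ge 2k$, the optimal number of score-based stages is $\Theta(k+\ln^* m)$. For fixed $k$ and a fixed number $t\ge2$ of score-based stages, we also determine the asymptotically best guarantee for coalitions and the asymptotically best metric distortion.

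## 1 Introduction

A multi-stage election reduces $m$ candidates to $k$ winners through a sequence of shortlists. Gong et al. [10] introduced a framework for such elections. The shortlist sizes are announced in advance, and each stage maximizes a score. A voter evaluates a shortlist either by the sum of its members' position scores ($\ell_1$) or by the score of her favorite member ($\ell_{\max}$). They showed that the Solid Coalition axiom passes from the stages to the whole procedure, and suggested SNTV as a building block.

That axiom protects voters who agree on a first choice. A party with several candidates needs more, because its supporters may agree on the set and disagree on its order. Here the stages themselves help. One round of plurality can defeat a divided majority, whereas $m-1$ rounds of plurality elimination cannot.

This paper asks: *how few stages suffice to protect such coalitions, and which rules should the stages use?* To our knowledge, this question has not been studied. The answer separates the two norms of the framework. For one winner, it is logarithmic in $m$ for $\ell_1$ and an iterated logarithm for $\ell_{\max}$. For example, four $\ell_{\max}$ stages guarantee mutual majority among $10^{37}$ candidates, where $\ell_1$ rules need 123.

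### 1.1 Technical Contributions

We first formulate the axiom, *Coalition Representation*, and measure its violation by the *exclusion odds* of a procedure. These odds equal those of the worst stage (Lemma 1). We then give nearly matching bounds for one stage (Lemmas 2 and 3). The upper bound comes from an $\ell_{\max}$ rule whose scores decrease like the logarithm of the position. The lower bound uses a family of elections that works against every committee scoring function.

The resulting minimum numbers of stages are as follows (Theorems 1–4).

| Rules allowed in the stages | $k=1$ | General $k$, with $m\ge2k$ |
|---|---|---|
| $\ell_1$ rules | exactly $\lceil\log_2m\rceil$ | $\Theta(k\log(m/k))$, given by an exact recurrence |
| $\ell_{\max}$ rules, or both norms | within $1$ of $\ln^*m$ | $\Theta(k+\ln^*m)$ |
| All committee scoring rules | within $1$ of $\ln^*m$ | between $\ln^*m-\ln^*k-1$ and $\ln^*m+3k$ |

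We also determine what each additional stage buys. Let $\ln^{(t)}$ be the $t$-fold iterated logarithm, fix $t$ and $k$, and let $m\to\infty$. The best exclusion odds of $t$ score-based stages are $(1+o(1))\ln^{(t)}m/k$ (Theorem 5). For one winner and fixed $t\ge2$, the best metric distortion of $t$ committee scoring stages is $(2+o(1))\ln^{(t)}m$. Our mutual majority procedure has distortion $O(\ln^*m)$ (Theorem 6).

### 1.2 Other Related Work

The closest work on coalitions is that of Kondratev and Nesterov [11]. They compute the share that a solid majority needs under many single-winner rules, including every positional rule, plurality with runoff, and instant runoff. For $k=1$, our exclusion odds are a reparametrization of their quota. We treat stages that output committees, and optimize over both the rules and the shortlist sizes.

Our axiom is the one-seat case of Droop proportionality for solid coalitions [6, 13]. Committee scoring rules are due to Elkind et al. [7]. The idea that coalition guarantees survive composition appears in [10], and in the work of Aziz et al. [3] on reverse sequential rules. The swap averaging in Lemma 2 follows the analysis of PAV in [2]. Elkind, Han, and Xia [8] call for a study of the trade-off between shortlist size and the recovery of axioms. Our results give such a trade-off.

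For metric distortion [1], Skowron and Elkind [12] showed that positional rules and STV have distortion $\Omega(\sqrt{\log m})$, and that STV has distortion $O(\log m)$. Unrestricted rules achieve distortion $3$ [9]. Chen, Cheng, and Wang [5] trade rounds against communication in general protocols, also with an additive loss per round. Our appendix uses the known device of integrating over balls around the optimal candidate (see, e.g., [4]).

## 2 Framework for Counting Stages

An election has a set $C$ of $m$ candidates and a set $V$ of $n$ voters with strict rankings. We write $H_j=\sum_{i=1}^j1/i$, with $H_0=0$, and use $\ln(j+1)\le H_j\le1+\ln j$ for $j\ge1$. Let $\tau_0=1$ and $\tau_{s+1}=e^{\tau_s}$. Then $\ln^*m$ is the least $s$ with $\tau_s\ge m$.

### 2.1 Score-Based Rules and Committee Scoring Rules

An $(M,K)$-*stage* selects $K$ candidates from a pool of $M>K$. Positions always refer to the rankings restricted to the current pool.

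**Definition 1 (Committee scoring and score-based stages [7, 10]).** A *committee scoring stage* is given by a real function $f$ on the $K$-subsets of $[M]$ that does not decrease when a position is replaced by a smaller unused one. A voter gives a committee the value of $f$ on its set of positions. All committees of maximum total score win.

The stage is *score-based* if, for some non-increasing $\gamma:[M]\to\mathbb R$, either $f(P)=\sum_{p\in P}\gamma(p)$ (an $\ell_1$ stage) or $f(P)=\gamma(\min P)$ (an $\ell_{\max}$ stage).

**Definition 2 ($t$-stage procedures [10]).** A $t$-stage *procedure* for $(m,k)$ consists of sizes $m=k_0>k_1>\dots>k_t=k$ and a $(k_{r-1},k_r)$ committee scoring stage $R_r$ for each $r\in[t]$. A committee $S_t$ wins if there is a trajectory $C=S_0\supset S_1\supset\dots\supset S_t$ in which each $S_r$ wins under $R_r$ in the pool $S_{r-1}$.

The sizes and scoring functions may depend on $m$, $k$ and $r$, but not on the ballots.

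*Examples.* SNTV is the $\ell_1$ rule with $\gamma=(1,0,\dots,0)$. We define *Logarithmic Chamberlin–Courant* (LCC) as the $\ell_{\max}$ rule with
$$\gamma(p)=-H_{p-1}.$$
Up to an additive constant, these are the Savage scores of rank statistics. They differ from the scores $1/p$ of the harmonic rule.

### 2.2 Axioms Related to Solid Coalitions

A group $G\subseteq V$ is *solid* for a nonempty set $T\subseteq C$ if each of its voters ranks all of $T$ above all of $C\setminus T$.

**Definition 3 (Coalition Representation).** A procedure for $(m,k)$ satisfies Coalition Representation if, whenever more than $n/(k+1)$ voters are solid for $T$, every winning committee intersects $T$.

Taking $|T|=1$ shows that this axiom implies Solid Coalition in the sense of [7, 10].

**Definition 4 (Exclusion odds).** The exclusion odds $\lambda$ of a stage or procedure are the supremum of $|G|/|V\setminus G|$ over all elections and all groups $G$ that are solid for a set avoided by some winning committee. The ratio is $\infty$ if $G=V$.

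Thus Coalition Representation holds exactly when $\lambda\le1/k$.

**Lemma 1 (The worst stage decides).** *The exclusion odds of a procedure equal $\max_r\lambda(R_r)$.*

*Proof.* Suppose $G$ is solid for $T$ and a trajectory ends in a committee that avoids $T$. Take the first $r$ with $S_r\cap T=\varnothing$. In that stage $G$ is solid for the nonempty set $T\cap S_{r-1}$, so $|G|/|V\setminus G|\le\lambda(R_r)$.

Conversely, take any election for $R_r$. Append $m-k_{r-1}$ dummy candidates to the bottom of every ballot. Replacing a dummy by an original candidate never lowers a committee's score. Hence each earlier stage has a winning committee that contains all original candidates. Along the resulting trajectory, $R_r$ faces exactly the given election, and a set excluded there remains excluded. ∎

**Remark on ties.** As in [10], the axiom concerns all winning committees. Our lower bounds also hold under lexicographic tie-breaking by a fixed candidate order. It suffices to rename the candidates of a bad trajectory so that $S_t$ comes first, then $S_{t-1}\setminus S_t$, and so on.

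## 3 Axiomatic Study of the Number of Stages

We first construct short procedures that satisfy the axiom. We then give elections that defeat shorter ones.

### 3.1 Attaining the Axiom in Few Stages

**Theorem 1 (Few LCC stages give Coalition Representation).** *For all $m>k\ge1$, some procedure with at most $\ln^*m+3k$ LCC stages satisfies Coalition Representation. For $k=1$, at most $\ln^*m+1$ stages suffice.*

The LCC scores are chosen so that an unrepresented coalition gains at least one point per voter from a random member of its set, whatever the size of that set. The whole range of the scores is only logarithmic. The next lemma combines these two facts.

**Lemma 2.** *An $(M,K)$ LCC stage has $\lambda\le H_{M-K}/K$.*

*Proof.* Let $S$ be a winning committee that avoids $T$, let $G$ be solid for $T$, and put $j=|T|$. Replace a uniformly random member of $S$ by a uniformly random member of $T$.

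For a voter in $G$, the best position in the committee changes from at least $j+1$ to a uniform element of $[j]$. Her expected gain is at least
$$\frac1j\sum_{p=1}^j(H_j-H_{p-1})=\frac1j\sum_{x=1}^jx\cdot\frac1x=1 .$$
Any other voter loses only if her favorite member of $S$ is removed, which has probability $1/K$. She then loses at most $H_{M-K}$, because every committee has a member among her first $M-K+1$ positions. Optimality of $S$ gives $|G|-|V\setminus G|\,H_{M-K}/K\le0$. ∎

*Proof of Theorem 1.* Define
$$u_0=k,\qquad u_{s+1}=u_s+\lfloor e^{u_s/k-1}\rfloor .$$
Let $t$ be the least index with $u_t\ge m$, and set $k_r=u_{t-r}$ for $r\in[t]$. Every stage has $M-K\le e^{K/k-1}$, and hence $H_{M-K}\le K/k$. Lemmas 1 and 2 give $\lambda\le1/k$. It remains to bound $t$.

For $k=1$ we have $u_1=2=\tau_0+1$. If $u_{s+1}\ge\tau_s+1$, then $u_{s+2}\ge2+\lfloor\tau_{s+1}\rfloor\ge\tau_{s+1}+1$. Thus $t\le\ln^*m+1$.

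For general $k$, a term in $[ik,(i+1)k)$ is followed by an increment of at least $2^{i-1}$. So this interval contains at most $\lceil k/2^{i-1}\rceil$ terms. Summing over $i\in[k]$ gives
$$u_{3k}\ge k(k+1)\ge k(\tau_0+1+\ln k).$$
If a term $u$ is at least $k(\tau_s+1+\ln k)$, then the next term is at least
$$u+k\tau_{s+1}-1\ge k(\tau_{s+1}+1+\ln k).$$
Hence $u_{3k+s}\ge\tau_s$ for all $s$, and $t\le3k+\ln^*m$. ∎

For $k=1$, any sizes with $H_{M-K}\le K$ in each stage will do. The shortlist sizes $(5,2,1)$ serve up to $87$ candidates, and $(87,5,2,1)$ serve up to $10^{37}$.

### 3.2 Violating the Axiom with Fewer Stages

We begin with the structure shared by our counter-examples. Fix an $(M,K)$-stage $f$. Split the pool into a set $T$ of size $j\le M-K$, a set $S$ of size $K$, and a remainder $D$. Write $\langle X\rangle$ for a uniformly random ordering of $X$, with different blocks ordered independently.

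A group described by a random ballot contains every outcome in the corresponding proportion. Its gains and losses are averages per voter. All proportions are rational, so two such groups can be combined in any positive rational ratio of sizes. The coalition is
$$\text{Group 1:}\qquad\langle T\rangle\succ\langle S\rangle\succ\langle D\rangle .$$

Put $F(x)=f(\{x,\dots,x+K-1\})$ for $1\le x\le M-K+1$. Then $F$ is non-increasing, and $f(P)\le F(\min P)$ for every $P$. Define
$$\bar F_j=\frac1j\sum_{x=1}^jF(x),\qquad g_j=\bar F_j-F(j+1)\ge0 .$$
Since $\bar F_x-\bar F_{x+1}=g_x/(x+1)$, we have
$$F(1)-F(j+1)=g_j+\sum_{x=1}^{j-1}\frac{g_x}{x+1}.\tag{1}$$

A voter in Group 1 gives $S$ the score $F(j+1)$. Her gain from switching to a committee $W$ is at most $\sum_{c\in W\cap T}\bigl(F(p(c))-F(j+1)\bigr)$, where $p(c)$ is the position of $c$. Averaging shows that
$$\text{Group 1 gains at most }|W\cap T|\,g_j\text{ when }W\text{ replaces }S.\tag{2}$$

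We will choose $j$ so that $g_j$ is small, and add a second group that defends $S$.

**Theorem 2 (No committee scoring rules beat the iterated logarithm).** *Every procedure for $(m,k)$ that satisfies Coalition Representation has at least $\ln^*m-\ln^*k-1$ stages.*

For one winner, Theorems 1 and 2 place the optimum within $1$ of $\ln^*m$. The main step is a converse to Lemma 2. Its proof must make $S$ globally optimal, although $f$ is only assumed to be monotone.

**Lemma 3.** *Every $(M,K)$ committee scoring stage has*
$$\lambda\ge\frac{H_M-H_K}{K\,H_K}.$$
*If the stage is score-based, then $\lambda\ge(H_M-H_K)/K$.*

*Proof.* Choose $j\in[M-K]$ to minimize $g_j$, and write $g=g_j$. By (1),
$$F(1)-F(x+1)\ge gH_x\qquad(0\le x\le M-K).\tag{3}$$

For $0\le i\le K$, let $U_i$ be a uniformly random $(K-i)$-subset of $\{i+1,\dots,M\}$. Put
$$f_i=\mathbb E\,f([i]\cup U_i),\qquad\rho=f_K-f_0 .$$
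We claim that $\mathbb E\,H_{\min U_0-1}=H_M-H_K$. Among $M$ independent exponential variables of mean one, the $p$-th largest has mean $H_M-H_{p-1}$. The maximum of the first $K$ variables has mean $H_K$. Its rank is distributed as $\min U_0$ and is independent of the order statistics. This proves the claim, and (3) yields
$$\rho\ge\mathbb E\bigl[F(1)-F(\min U_0)\bigr]\ge g\,(H_M-H_K).\tag{4}$$

For an index $i\in[K]$ chosen below, let $I$ be a uniformly random $i$-subset of $S$, and define
$$\text{Group 2:}\qquad\langle I\rangle\succ\langle\text{all other candidates}\rangle .$$
This group gives $S$ the average score $f_i$.

Fix a committee $W$ and put $a=|S\setminus W|$. Condition on $I$, and let $i'=|W\cap I|$. Then the average score of $W$ is at most $f_{i'}$. Indeed, its $i'$ members in $I$ can be moved up to the positions $[i']$. Its other positions form a uniform subset of $\{i+1,\dots,M\}$. Such a subset can be generated from $U_{i'}$ by moving each element that is at most $i$ to a random free position beyond $i$, and these moves cannot raise $f$.

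Note that $\mathbb E[i-i']=ia/K$. We now choose $i$ and bound the loss of Group 2 when $W$ replaces $S$.

- *General $f$.* Let $i\in[K]$ maximize $f_i-\rho H_i/H_K$. This expression has the same value at $0$ and at $K$. Hence, for all $0\le i'\le i$,
$$f_i-f_{i'}\ge\rho\,\frac{H_i-H_{i'}}{H_K}\ge\rho\,\frac{i-i'}{iH_K}.$$
The loss is at least $a\rho/(KH_K)$.
- *$\ell_{\max}$ stages.* Take $i=1$. Since $f_1=f_K$, the loss is at least $a\rho/K$.
- *$\ell_1$ stages.* Take $i=K$. Each member of $S$ has average position score $f_K/K$, and each other candidate has at most $f_0/K$. The loss is at least $a\rho/K$.

By (2), Group 1 gains at most $ag$. Let the ratio of the size of Group 1 to that of Group 2 be the bound claimed in the lemma, which is rational. By (4), no $W$ has a higher total score than $S$. So $S$ wins, and it avoids $T$. ∎

*Proof of Theorem 2.* By Lemma 1, every stage has $\lambda\le1/k\le1$. Lemma 3 then gives $H_M\le(K+1)H_K$. We show that, for every $s\ge0$,
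$$K\le\sqrt{\tau_{s+1}}\quad\Longrightarrow\quad M\le\sqrt{\tau_{s+2}} .$$

- If $s=0$, then $K=1$ and $H_M\le2$. So $M\le3<\sqrt{\tau_2}$.
- If $s=1$, then $K\le3$ and $\ln M\le4H_3=22/3<\tau_2/2$.
- If $s\ge2$, then $y=\sqrt{\tau_{s+1}}>7$ and $\ln M\le(y+1)(1+\ln y)\le y^2/2=\tau_{s+1}/2$.

For $s=\ln^*k$ we have $k\le\tau_s\le e^{\tau_s/2}=\sqrt{\tau_{s+1}}$. Applying the implication from the last stage back to the first gives $m\le\tau_{s+t+1}$. Hence $\ln^*m\le\ln^*k+t+1$. ∎

**Theorem 3 (The exact number of $\ell_1$ stages).** *Let $w_0=k$ and $w_{s+1}=w_s+\lfloor w_s/k\rfloor$. For $m>k$, the least number of $\ell_1$ stages that gives Coalition Representation is the least $t$ with $w_t\ge m$, and SNTV attains it. This number is $\Theta(k\log(m/k))$, and equals $\lceil\log_2m\rceil$ for $k=1$.*

Thus SNTV is an optimal building block among additive rules. No choice of additive scores can imitate the speed of LCC.

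**Lemma 4.** *Every $(M,K)$ $\ell_1$ stage has $\lambda\ge\min(M-K,K)/K$. If $M>2K$, then $\lambda>1$.*

*Proof.* We combine Group 1 with
$$\text{Group 2:}\qquad\langle S\rangle\succ\langle T\rangle\succ\langle D\rangle .$$
All voters rank $S$ above $D$. So $S$ wins as soon as its members score at least as much as those of $T$.

Let $j=\min(M-K,K)$, and define
$$\Phi(x)=\sum_{p\le x}\gamma(p)-\frac{x}{j+K}\sum_{p\le j+K}\gamma(p).$$
In Group 1, a member of $T$ leads a member of $S$ by $(1/j+1/K)\Phi(j)$. In Group 2 it trails by $(1/j+1/K)\Phi(K)$. The sequence $\Phi$ is concave, $\Phi(j+K)=0$, and $j\le K\le j+K$. Hence $\Phi(K)\ge(j/K)\Phi(j)$, and $S$ wins when the ratio of group sizes is $j/K$.

Now let $M>2K$, so that $j=K$ and the two leads are equal. There are two cases.

- *$\gamma(K+1)>\gamma(2K+1)$.* In Group 2, move one candidate of $D$ directly in front of $T$. This strictly increases the lead of $S$, so some ratio greater than $1$ is feasible.
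- *$\gamma(K+1)=\gamma(2K+1)$.* Shift $\gamma$ so that this value is zero, and put $A=\sum_{p\le K}\gamma(p)$. Take $|T|=K+1$ instead. The two leads are $A/(K+1)$ and $A/K$, so the ratio $(K+1)/K$ is feasible. ∎

*Proof of Theorem 3.* By Lemma 4, an $\ell_1$ stage with $\lambda\le1/k$ has $M\le2K$ and $(M-K)/K\le1/k$. Thus $M\le K+\lfloor K/k\rfloor$.

Conversely, the candidates eliminated by SNTV hold at most a fraction $(M-K)/M$ of the first places. These include the first places of any excluded coalition, so SNTV has $\lambda\le(M-K)/K$.

Lemma 1 now gives the recurrence. Its growth follows from $(1+\frac1{2k})w_s\le w_{s+1}\le(1+\frac1k)w_s$, and $w_s=2^s$ when $k=1$. ∎

**Theorem 4 (The optimal number of score-based stages).** *For $m\ge2k$, the least number of score-based stages that gives Coalition Representation is $\Theta(k+\ln^*m)$, with absolute constants.*

The term $k$ comes from the end of the procedure. Once the pool is close to its final size, a stage can safely remove at most two candidates.

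**Lemma 5.** *Every score-based $(M,K)$-stage with $K\ge2$ and $M\ge K+3$ has $\lambda\ge7/(6K)$.*

*Proof.* For $\ell_1$ stages this follows from Lemma 4. For an $\ell_{\max}$ stage we have $F(x)=\gamma(x)$. Choose $j\in\{1,2\}$ to minimize $g_j$, and put $g=g_j$. By (1), $\gamma(1)-\gamma(2)\ge g$ and $\gamma(1)-\gamma(3)\ge3g/2$. With $c$ uniform in $S$, define
$$\text{Group 2:}\qquad c\succ\langle T\cup D\rangle\succ\langle S\setminus\{c\}\rangle .$$

Let $W$ be a committee with $a=|S\setminus W|\ge1$. A voter of Group 2 loses her first choice with probability $a/K$. In that case her second choice is in $W$ with probability $a/(M-K)$. The loss of Group 2 is therefore at least
$$\frac{ag}{K}\left(1+\frac12\Bigl(1-\frac a{M-K}\Bigr)\right)\ge\frac7{6K}\min(a,2)\,g .$$
The inequality holds because the bracket is at least $7/6$ for $a\le2$ and at least $1$ for $a\ge3$. By (2), Group 1 gains at most $\min(a,2)g$. So $S$ wins when the ratio of group sizes is $7/(6K)$. ∎

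*Proof of Theorem 4.* The upper bound is Theorem 1. For $k\ge2$, Lemmas 1 and 5 show that every stage with $K<7k/6$ removes at most two candidates. Since $m\ge2k$, this gives $t\ge k/12$, which also holds for $k=1$. Theorem 2 then yields $\ln^*m\le t+\ln^*k+1\le t+k\le13t$. ∎

**Theorem 5 (Each additional stage takes one more logarithm).** *Fix $t,k\ge1$ and let $m\to\infty$. Among $t$-stage procedures whose last stage is score-based, the infimum of the exclusion odds is*
$$(1+o(1))\,\frac{\ln^{(t)}m}{k},$$
*and LCC stages attain this asymptotic value. If all stages are $\ell_1$, then $\lambda\ge\frac1t\ln(m/k)-1$.*

The earlier stages may be arbitrary committee scoring rules. For $k=1$, the condition on the last stage holds automatically.

*Proof of Theorem 5.* For the upper bound, use LCC with $k_r=\lceil H_{k_{r-1}}\rceil$ for $1\le r<t$. Then $k_r=\ln^{(r)}m+O(1)$, and these sizes are admissible for large $m$. By Lemma 2, the first $t-1$ stages have odds at most $1$. The last has odds at most $(\ln^{(t)}m+O(1))/k$.

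For the lower bound we may assume $\lambda\le\ln^{(t)}m$. Lemmas 1 and 3 give $\ln k_{r-1}\le(\lambda+1)k_rH_{k_r}$, and so
$$\ln\ln k_{r-1}\le\ln(\lambda+1)+\ln k_r+\ln(1+\ln k_r).$$
For $r\le t-1$ we have $\ln(\lambda+1)=o(\ln^{(r+1)}m)$. Induction from $k_0=m$ therefore gives
$$\ln k_r\ge(1-o(1))\ln^{(r+1)}m\qquad(0\le r\le t-1).$$
The second bound of Lemma 3, applied to the last stage, gives $k\lambda\ge\ln k_{t-1}-H_k\ge(1-o(1))\ln^{(t)}m$.

Finally, suppose all stages are $\ell_1$. Some stage has $M/K\ge(m/k)^{1/t}$, so it suffices to show that this stage has odds at least $\ln(M/K)-1$. Put $N=\lfloor M/K\rfloor$. The claim is trivial for $N=1$. Otherwise, average $\gamma$ over the first $N$ consecutive blocks of $K$ positions. This defines an $(N,1)$-stage, for which the proof of Lemma 3 gives an election with odds $H_N-1\ge\ln(M/K)-1$. Replace each candidate by $K$ adjacent clones in uniformly random order, and append $M-NK$ dummies. The clones of the winner form a winning committee, and the same coalition is excluded. ∎

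## 4 Discussion on Selecting Rules and Shortlist Sizes

The results give a concrete design rule. To satisfy Coalition Representation for $k$ final seats, an $\ell_1$ stage that keeps $K$ candidates can discard at most $\lfloor K/k\rfloor$. An LCC stage can discard $\lfloor e^{K/k-1}\rfloor$. LCC is therefore most useful in the early stages, when the pool is large.

Exact optimization is not needed for the axiom. With the sizes of Theorem 1, the proof of Lemma 2 shows that excluding more than $n/(k+1)$ solid voters leaves a swap that gains at least $|G|-|V\setminus G|/k\ge1/k$. A stage may thus start from any committee and make such swaps until none remains. This takes at most $nkH_m$ swaps, so the resulting procedure runs in polynomial time.

One may ask whether larger coalitions can also be guaranteed more seats. Full Droop proportionality requires $\min(\ell,|T|)$ members of $T$ whenever more than $\ell n/(k+1)$ voters are solid for $T$. No number of stages achieves this.

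**Proposition 1 (Full Droop proportionality is unattainable).** *For $m>k\ge2$, no procedure in the sense of Definition 2 satisfies Droop proportionality.*

*Proof.* Use $k+1$ original candidates, followed on every ballot by dummies. As in Lemma 1, all original candidates can reach the last stage $f$, and a best committee among them wins there. Put $\gamma(p)=f([k])-f([k+1]\setminus\{p\})$. This sequence is non-increasing, and $\gamma(k+1)=0$. Any original candidate of least total $\gamma$-score can be omitted.

If $\gamma(2)=0$, a unanimous electorate can lose its second choice, which violates the case $\ell=2$. If $\gamma(2)>0$, let a share $\alpha$ rank $c$ first and the rest rank it in position $k+1$, with the other original candidates in uniformly random order. Then $c$ has the least score whenever $\alpha\gamma(1)\le\frac1{k+1}\sum_p\gamma(p)$. This allows some rational $\alpha>1/(k+1)$, which violates the case $\ell=1$. ∎

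Our lower bounds assume that shortlist sizes are fixed in advance, so they do not cover adaptive procedures such as Nanson's rule. We also leave open whether the term $k$ in Theorem 4 is necessary for arbitrary committee scoring rules.

## References

1. Anshelevich, E., Bhardwaj, O., Elkind, E., Postl, J., Skowron, P.: Approximating optimal social choice under metric preferences. Artificial Intelligence 264, 27–51 (2018)
2. Aziz, H., Brill, M., Conitzer, V., Elkind, E., Freeman, R., Walsh, T.: Justified representation in approval-based committee voting. Social Choice and Welfare 48, 461–485 (2017)
3. Aziz, H., Lederer, P., Peters, D., Peters, J., Ritossa, A.: Committee monotonicity and proportional representation for ranked preferences. In: EC (2025)
4. Charikar, M., Ramakrishnan, P., Wang, K., Wu, H.: Breaking the metric voting distortion barrier. Journal of the ACM 71 (2024)
5. Chen, G., Cheng, Y., Wang, A.: Tree Plurality Veto: Voting in few rounds with efficient communication and low metric distortion. arXiv:2610.24456 (2026)
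6. Dummett, M.: Voting Procedures. Oxford University Press (1984)
7. Elkind, E., Faliszewski, P., Skowron, P., Slinko, A.: Properties of multiwinner voting rules. Social Choice and Welfare 48, 599–632 (2017)
8. Elkind, E., Han, Q., Xia, L.: Shortlisting: A principled approach. arXiv:2601.21277 (2026)
9. Gkatzelis, V., Halpern, D., Shah, N.: Resolving the optimal metric distortion conjecture. In: FOCS (2020)
10. Gong, S., Huang, L., Huang, S., Wang, Y., Wang, Z., Xiao, T., Yan, X., Yang, C.: A unified framework of multi-stage multi-winner voting: An axiomatic exploration. arXiv:2402.02673 (2024)
11. Kondratev, A.Y., Nesterov, A.S.: Measuring majority power and veto power of voting rules. Public Choice 183 (2020); arXiv:1811.06739
12. Skowron, P., Elkind, E.: Social choice under metric preferences: Scoring rules and STV. In: AAAI (2017)
13. Woodall, D.R.: Properties of preferential election rules. Voting Matters 3 (1994)

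## Appendix A: Metric Distortion of Multi-Stage Procedures

### A.1 Metric Preferences

A pseudometric $d$ on $V\cup C$ is *consistent* with an election if $c\succ_vc'$ implies $d(v,c)\le d(v,c')$. Let $\mathrm{cost}(c)=\frac1n\sum_vd(v,c)$.

**Definition 5 (Distortion).** The distortion of a procedure is the least $\Gamma\in[1,\infty]$ such that
$$\min_{c\in S}\mathrm{cost}(c)\le\Gamma\min_{c\in C}\mathrm{cost}(c)$$
for all elections, consistent pseudometrics, and winning committees $S$. It is $\infty$ if no finite $\Gamma$ works.

For $k=1$ this is the usual metric distortion [1]. For larger $k$ it measures the best member of the final shortlist.

### A.2 Reducing Distortion in Multi-Stages

**Theorem 6 (The distortion of $t$ stages).** *Fix $t\ge2$ and $k\ge1$, and let $m\to\infty$. Among $t$-stage procedures whose last stage is score-based, the infimum of the distortion is $(2+o(1))\ln^{(t)}m/k$, and LCC stages attain this asymptotic value.*

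*Moreover, for every $m\ge2$, the single-winner procedure of Theorem 1 has distortion at most $18\ln^*m+19$.*

Voters near the optimal candidate are almost solid for each ball around it. The next lemma is a version of Lemma 2 that tolerates this error. The candidate $o$ in it may already have been eliminated, so the losses of successive stages add up.

**Lemma 6.** *Let $d$ be consistent, and let $S$ win an $(M,K)$ LCC stage in the pool $Q$. Put $h=H_{M-K}/K$. For every $o\in C$,*
$$\min_{c\in S}d(o,c)-\min_{c\in Q}d(o,c)\le2\bigl(1+\sqrt{3+h}\bigr)^2\,\mathrm{cost}(o).$$

*Proof.* Call the two minima $b$ and $a$, respectively, and assume $\delta=b-a>0$. Let $B(s)=\{c\in Q:d(o,c)\le s\}$ and $N(s)=|B(s)|$. Choose $s$ uniformly from $[a,b)$, and then $c$ uniformly from $B(s)$. Note that $c\notin S$. Add $c$ to $S$, and then delete an independent uniformly random member of $S$.

Fix a voter $v$, and put $\Delta=2d(v,o)$ and $\eta_v=\Delta/\delta$. By the triangle inequality,
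$$y\succ_vz\quad\Longrightarrow\quad d(o,y)\le d(o,z)+\Delta.\tag{5}$$
Let $q$ be the number of pool candidates that $v$ ranks above all of $S$. If $s<b-\Delta$, then (5) shows that she ranks all of $B(s)$ above all of $S$. In particular $N(s)\le q$.

*Loss from the deletion.* The voter loses only if the deleted candidate is her favorite in $S\cup\{c\}$. This requires $s\ge b-\Delta$, and so has probability at most $\eta_v/K$. Her expected loss is at most $h\eta_v$.

*Gain from the addition.* The gain is always nonnegative. Suppose $\eta_v<1/2$, and condition on a radius $s<b-2\Delta$. Put $u(s)=N(s+\Delta)-N(s)$.

By (5), at most $u(s)$ candidates outside $B(s)$ are ranked above some member of $B(s)$. So the first $x$ positions contain either all of $B(s)$ or at least $x-u(s)$ of its members. For $x\le q$, the candidate $c$ therefore lies in these positions with probability at least $(x-u(s))^+/q$.

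If $c$ has position $p$, the gain is $\sum_{x=p}^q1/x$. Using $(1-y)^+\ge1-\sqrt y$, its conditional expectation is at least
$$\frac1q\sum_{x=1}^q\Bigl(1-\frac{u(s)}x\Bigr)^+\ge1-\frac1q\sum_{x=1}^q\sqrt{\frac{u(s)}x}\ge1-2\sqrt{\frac{u(s)}q}.$$
Furthermore,
$$\int_a^{b-2\Delta}u(s)\,ds=\int_{b-2\Delta}^{b-\Delta}N(s)\,ds-\int_a^{a+\Delta}N(s)\,ds\le\Delta q .$$
By the Cauchy–Schwarz inequality, the unconditional expected gain is at least $1-2\eta_v-2\sqrt{\eta_v}$. This bound also holds when $\eta_v\ge1/2$, since it is then negative.

*Averaging over voters.* The mean of $\eta_v$ is $\eta=2\,\mathrm{cost}(o)/\delta$. Optimality of $S$ and concavity of the square root give
$$0\ge1-2\sqrt\eta-(2+h)\eta .$$
Hence $\eta>0$ and $\eta^{-1/2}\le1+\sqrt{3+h}$, which is the claim. ∎

*Proof of Theorem 6.* Let $o$ minimize the cost, and put $h_r=H_{k_{r-1}-k_r}/k_r$. Sum Lemma 6 along a trajectory, and use $\mathrm{cost}(c)\le\mathrm{cost}(o)+d(o,c)$. An LCC procedure thus has distortion at most
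$$1+2\sum_{r=1}^t\bigl(1+\sqrt{3+h_r}\bigr)^2 .$$
A stage with $h_r\le1$ contributes at most $18$. All stages of the single-winner procedure of Theorem 1 have this property, which gives the bound $18\ln^*m+19$.

In the procedure of Theorem 5, the first $t-1$ stages have $h_r\le1$, and $h_t\le(\ln^{(t)}m+O(1))/k$. Its distortion is therefore at most $(2+o(1))\ln^{(t)}m/k$.

For the lower bound, take an election in which $G$ is solid for $T$ and a winning committee avoids $T$. On the real line, place $G$ and $T$ at $0$, the other voters at $1$, and the other candidates at $2$. This placement is consistent. The cost of every winner exceeds that of a member of $T$ by the factor $1+2|G|/|V\setminus G|$. So the distortion is at least $1+2\lambda$, and Theorem 5 completes the proof. ∎
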